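# On the Existence of a Weakest Positivity Condition for Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When an observational distribution has zeros, an identification formula must come with a positivity condition. Hwang et al. (2024) derive such conditions as first-order sentences about the support, and they observe that different formulas carry different conditions. We ask whether a query has a *weakest* one. For c-components whose variables are pairwise confounded, we give a complete graphical answer. If the component satisfies a criterion called alignment, each of its c-factors has an explicit necessary and sufficient condition, with a matching formula. Otherwise, the component's c-factor has no weakest condition, and deciding whether a support suffices is coNP-complete. Approximating some c-factor is then NP-hard *even when the support is guaranteed to identify it*. For causal effects, weakest conditions exist in all Markovian diagrams and in the front-door diagram. The Napkin diagram has none, and deciding sufficiency there is complete for the universal theory of the reals.

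## 1. Introduction

A causal diagram tells us which interventions can be evaluated without being performed. Under strict positivity, complete algorithms decide whether an effect $P_{\mathbf x}(\mathbf y)$ is identifiable and return a formula for it (Tian & Pearl, 2003; Shpitser & Pearl, 2006). When some configurations never occur, these algorithms are no longer sound (Kivva et al., 2022), and one must specify which zeros are harmless. For the adjustment formula $\sum_z P(y\mid x,z)P(z)$, the familiar specification is

$$\forall z\,\big(P(z)=0\ \vee\ P(x,z)>0\big).\tag{1}$$

Hwang et al. (2024) attach a sentence of this kind to every graphically identifiable query. Their sentences are built from statements of the form $P(\cdot)>0$ using connectives and quantifiers, and they apply to domains of any size. They are sufficient conditions, and they vary with the formula, the topological order and the latent projection. Hwang et al. leave open whether their relaxed Q-decomposition is necessary. Chen & Darwiche (2024a) call for algorithms that work under the weakest possible positivity constraints, and later give a general sound method for identification under constraints (2024b).

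Several hardness results are related to ours. Identification is NP-hard under context-specific independence (Tikka et al., 2019), numerical identifiability in linear models is $\forall\mathbb R$-hard (Dörfler et al., 2024), and interventional marginals can be hard to evaluate (Bhattacharyya et al., 2021). In these results the diagram grows with the input. For a fixed Bell scenario, it is NP-hard to decide whether a probability table, or its support, has *any* hidden-variable model (Pitowsky, 1991; Abramsky et al., 2013; Simmons, 2016). In identification, a model is assumed to exist. Finally, Sachs et al. (2026) find instrumental and Bell patterns in single-confounder components that produce inequality constraints. Our two obstructions resemble theirs, but the dividing line differs: the usual Bell diagram lies on our tractable side.

To our knowledge, a question that precedes the search for a weakest condition has not been asked: **does one exist in the language in which positivity conditions are written?** We show that the answer depends on the diagram, and that it also governs whether an identified quantity can be computed.

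| | Directed edges | Bidirected edges |
|---|---|---|
| (a) Front-door | $X\to Z\to Y$ | $X\leftrightarrow Y$ |
| (b) Independent inputs | $W\to X,\ Z\to Y$ | $X\leftrightarrow Y$ |
| (c) Dependent inputs | $W\to X,\ Z\to Y$ | $X\leftrightarrow Y,\ W\leftrightarrow Z$ |
| (d) Instrumented front-door | $Z\to X\to M\to Y$ | $X\leftrightarrow Y$ |
| (e) Napkin | $W\to R\to X\to Y$ | $W\leftrightarrow X,\ W\leftrightarrow Y$ |

*Figure 1: Running examples. Diagrams (a) and (c) underlie Examples 5.1 and 5.2 of Hwang et al. (2024).*

### 1.1. Motivating examples

**Positivity as connectivity** In Fig. 1(c), let $X,Y$ be binary. Take a bipartite graph without isolated vertices on the values of $W$ and $Z$. Suppose that $P(w,z,x,y)>0$ exactly when $(w,z)$ is an edge and $x=y$.

Each edge forces the potential responses $X_w$ and $Y_z$ to be equal. Hence $P_{w,z}(X{=}1,Y{=}1)=P(X{=}1\mid w)$ whenever $w$ and $z$ are joined by a path. Otherwise, the two responses can be coupled in different ways, and the effect is not identified. The exact condition is therefore connectivity, which first-order logic cannot express.

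**Failure of every topological order** Take the edges $(0,0),(0,1),(1,0)$. The effect at $(w,z)=(1,1)$ is identified and positive. Yet the Q-decomposition of Hwang et al. (2024, Thm. 5.1) has a zero denominator in every topological order, because $P(W{=}1,Z{=}1)=0$. Their condition is thus not necessary.

### 1.2. Contributions

(i) We characterize the pairwise confounded c-components whose c-factor has a weakest positivity condition, and we give the condition explicitly. The rest of the diagram is arbitrary, and the non-existence result needs no complexity assumption. (ii) We show that the same criterion separates polynomial time from hardness, both for checking a support and for evaluating a quantity known to be identified. (iii) We give weakest conditions for all effects in a class containing the backdoor and front-door diagrams, and we determine the exact complexity of the Napkin.

### 1.3. Organization

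Sec. 2 formalizes the question. Secs. 3 and 4 establish the two sides of the dichotomy. Sec. 5 treats general causal effects, and Sec. 6 discusses scope. Proofs are in the appendices.

## 2. Preliminaries

**Causal framework** Fix a causal diagram $\mathcal G$ over $\mathbf V$ and a topological order $\prec$. Domains are finite with at least two values, and their sizes may vary. A *model* is a structural causal model with independent exogenous variables, each of which feeds a set of variables pairwise joined by bidirected edges. Functions may ignore their arguments. We write $\mathbf v_{\mathbf A}$ for the restriction of an assignment $\mathbf v$ to $\mathbf A$. The set $An(\cdot)$ includes its argument.

**Types and c-factors** The exogenous variables select for each $V$ a response function $\tau_V$ from parent values to values of $V$ (Balke & Pearl, 1994). A *c-component* $\mathbf C$ is a connected component of the bidirected edges, and its *type* is $\tau=(\tau_V)_{V\in\mathbf C}$. Types of distinct c-components are independent. We call $\mathbf C$ a *clique* if its members are pairwise joined by bidirected edges. Its type can then have any distribution.

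A type *agrees with $\mathbf v$ on* $\mathbf D$ if $\tau_V(\mathbf v_{Pa(V)})=\mathbf v_V$ for all $V\in\mathbf D$. The probability of this event is the c-factor $Q[\mathbf D](\mathbf v)$, the probability of $\mathbf v_{\mathbf D}$ when all other variables are set to $\mathbf v$. If $\mathbf H=An(\mathbf H)$ and $P(\mathbf v_{\mathbf H})>0$, then

$$Q[\mathbf C\cap\mathbf H](\mathbf v)=\prod_{V\in\mathbf C\cap\mathbf H}P(\mathbf v_V\mid\mathbf v_{\mathbf H^{\prec V}})\tag{2}$$

(Tian & Pearl, 2003; Hwang et al., 2024, Thm. 5.1). Independence of types also gives

$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf v\text{ extending }\mathbf x,\mathbf y}\ \prod_{\mathbf C}Q[\mathbf C\setminus\mathbf X](\mathbf v).\tag{3}$$

**Positivity conditions** A *query* is an effect or a c-factor at specified values. All distributions and supports are assumed to come from some model.

**Definition 2.1** (Sufficient support). A query is *identified at* $P$ if all models inducing $P$ give it the same value. A support $S$ is *sufficient* if the query is identified at every $P$ with support $S$. ■

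**Definition 2.2** (Weakest condition). A *positivity condition* is a first-order sentence with quantifiers over the domains, equality, constants for the values in the query, and the predicate $P(\mathbf v)>0$. It is *sound* if every support satisfying it is sufficient. A sound condition is *weakest* if every sound condition implies it. ■

Statements that a marginal or conditional probability is zero or positive are expressible in this language. It therefore contains the observational conditions of Hwang et al. Since a single sentence describes any finite support up to relabeling, **a sound condition is weakest exactly when it holds on all sufficient supports.**

In complexity statements, $\mathcal G$ is fixed. The input is the full table of $S$ or of a rational $P$, promised to come from a model.

## 3. Weakest Positivity for Aligned C-components

Let $\mathbf C$ be a clique c-component. For $V\in\mathbf C$, define its *inputs* and *predecessors* by

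$$In(V)=Pa(V)\setminus\mathbf C,\qquad Pre(V)=(An(V)\cap\mathbf C)\setminus\{V\}.$$

For a set $\mathbf E$, let $In(\mathbf E)=\bigcup_{V\in\mathbf E}In(V)$.

**Definition 3.1** (Alignment). The clique $\mathbf C$ is *aligned* if, for all $V,V'\in\mathbf C$:

- **(A1)** if $V'\in Pre(V)$, then $In(V')\subseteq In(V)$;
- **(A2)** in $\mathcal G\setminus\mathbf C$, the set $In(V)\cap In(V')$ d-separates $In(V)\setminus In(V')$ from $In(V')\setminus In(V)$. ■

In Fig. 1, the component $\{X,Y\}$ is aligned in (a) and (b). It violates (A2) in (c) and (A1) in (d).

The following notions describe how much of a type the observational regime can reveal.

**Definition 3.2** (Profiles). For an assignment $\mathbf w$, let

$$E(\mathbf w)=\{V\in\mathbf C:P(\mathbf w_{Pre(V)\cup In(V)})>0\}.$$

A *$\mathbf v$-profile* is an assignment $\mathbf w$ that equals $\mathbf v$ outside $\mathbf C$ and satisfies $P(\mathbf w_{E(\mathbf w)\cup In(E(\mathbf w))})>0$. Its *tested set* is

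$$T(\mathbf w)=\{V\in E(\mathbf w):\mathbf w_{Pa(V)}=\mathbf v_{Pa(V)}\}.$$

The profile *fits* $\mathbf D\subseteq\mathbf C$ if it equals $\mathbf v$ on $\mathbf D\cap T(\mathbf w)$. ■

**Theorem 3.1.** *Let $\mathbf C$ be an aligned clique and $\mathbf D\subseteq\mathbf C$. Then $Q[\mathbf D](\mathbf v)$ is identified at $P$ if and only if*

$$\text{every }\mathbf v\text{-profile }\mathbf w\text{ that fits }\mathbf D\text{ has }\mathbf D\subseteq T(\mathbf w).\tag{4}$$

*In that case, with $\mathbf A=\mathbf C\cap An(\mathbf D)$,*

$$Q[\mathbf D](\mathbf v)=\sum_{\mathbf w}Q[\mathbf A](\mathbf w).\tag{5}$$

*The sum is over assignments that differ from $\mathbf v$ only within $\mathbf A\setminus(\mathbf D\cup Pa(\mathbf D))$ and have $P(\mathbf w_{\mathbf A\cup In(\mathbf A)})>0$. Each term is given by (2), with $\mathbf H=An(\mathbf D)$, at any point of the support extending $\mathbf w_{\mathbf A\cup In(\mathbf A)}$.* ■

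Splitting into cases over $E(\mathbf w)$ and $T(\mathbf w)$ writes (4) as a positivity condition, which is therefore the weakest one. Its necessity holds at each individual $P$, so knowing the numerical probabilities cannot improve on it.

**Corollary 3.1.** *For an aligned clique, $Q[\mathbf C](\mathbf v)$ is identified at $P$ if and only if $E(\mathbf v)=\mathbf C$ or $P(\mathbf v_{E(\mathbf v)\cup In(E(\mathbf v))})=0$.* ■

**Example 3.1** (Front-door). In Fig. 1(a), $Q[X,Y](x,z,y)$ is identified exactly when $P(x,z)>0\vee P(x)=0$. The failure exhibited by Hwang et al. (2024, Example 5.1) thus occurs at every distribution outside their condition. ■

## 4. Q-decomposition without Alignment

When alignment fails, the zeros of $P$ can encode arbitrary Boolean constraints on a type.

**Theorem 4.1.** *Let $\mathbf C$ be a clique c-component that is not aligned.*

1. *$Q[\mathbf C]$ has no weakest positivity condition.*
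2. *Deciding whether a support is sufficient for $Q[\mathbf C](\mathbf v)$ is coNP-complete.*
3. *There is $\mathbf D\subseteq\mathbf C$ with $|\mathbf D|\le2$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $Q[\mathbf D](\mathbf v)$ within $1/15$ on all distributions whose support is sufficient for it.* ■

**Corollary 4.1** (Dichotomy). *The c-factor of a clique c-component has a weakest positivity condition if and only if the component is aligned.* ■

The c-factor $Q[\mathbf C]$ is always identifiable under strict positivity. The hard quantity in part 3 can be as well: it is $P_{w,z}(x,y)$ in Fig. 1(c) and $P_m(y)$ in Fig. 1(d).

**Example 4.1** (Identified but hard to compute). In Fig. 1(c), let $(W,Z)$ be a random pair of equal or adjacent vertices of a 3-colorable graph. Let $X,Y$ be their colors, after the colors of a proper coloring have been randomly permuted.

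The distribution $P$ can be written down without knowing any coloring. This is the idea of the zero-knowledge proof of Goldreich et al. (1991). Its zeros nevertheless force every type to be a proper coloring.

Suppose that two vertices $w,z$ either always share a color or never do. Then $P_{w,z}(X{=}0,Y{=}0)$ is identified, and it equals $P(Y{=}0\mid z)$ or $0$ respectively. Both expressions are easy to evaluate. The hard task is to decide which one is the identification formula. ■

## 5. Positivity for Causal Effects

An effect may be identified even though some c-factors in (3) are not, so a further argument is needed.

**Theorem 5.1.** *Suppose that every c-component is an aligned clique whose input sets are totally ordered by inclusion. Then every effect $P_{\mathbf x}(\mathbf y)$ has a weakest positivity condition. It states that there are no assignments $\mathbf v,\mathbf v'$ such that:*

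1. *both extend $\mathbf x$, and $\mathbf v_{\mathbf Y}=\mathbf y\ne\mathbf v'_{\mathbf Y}$;*
2. *each c-component $\mathbf C$ has a $\mathbf v$-profile $\mathbf w$ and a $\mathbf v'$-profile $\mathbf w'$, both fitting $\mathbf C\setminus\mathbf X$, with $\mathbf w_V=\mathbf w'_V$ for every $V\in\mathbf C$ such that $\mathbf v_{In(V)}=\mathbf v'_{In(V)}$.* ■

This covers the front-door diagram and all Markovian diagrams, including the backdoor diagram. The third running example of Hwang et al. is the Napkin, for which they obtain

$$\exists r\,\Big(P(x,r)>0\ \wedge\ \forall w\,\big(P(w)=0\vee P(r,w)>0\big)\Big).$$

No refinement of this sentence is exact. Recall that $\forall\mathbb R\supseteq\mathrm{coNP}$ is the class of problems reducible in polynomial time to the truth of universal sentences over the ordered field of reals.

**Theorem 5.2** (Napkin). *For the query $P_x(y)$ in Fig. 1(e):*

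1. *There is no weakest positivity condition.*
2. *Deciding whether a support is sufficient is $\forall\mathbb R$-complete.*
3. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates the effect within $1/15$ on all distributions with sufficient support.* ■

## 6. Discussion

### 6.1. Consequences for Positivity-Aware Identification

Hwang et al. (2024, Sec. 7.2) suggest searching over topological orders, fixed values and latent projections. For a fixed diagram, the outcome is a finite disjunction of first-order conditions. It therefore misses sufficient supports in the Napkin and for every non-aligned clique. So does any finite list of formulas with first-order conditions. In Figs. 1(c)–(e), even a certificate of sufficiency supplied in the form of a trusted "yes" would not make evaluation tractable.

### 6.2. Scope

For fixed domain sizes, one can list the sufficient supports. Our negative results concern conditions that, like (1), are uniform in the domains.

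The dichotomy is complete for clique c-components. We have not classified the other c-components, nor general effects outside Thm. 5.1. The positive results for cliques of three or more variables allow one confounder to feed the entire clique. All our lower bounds use only confounders with two children.

## 7. Conclusion

Whether a weakest positivity condition exists is a graphical question. For a clique c-component it is decided by alignment, which also separates explicit formulas from intractable evaluation. Among the standard examples, backdoor and front-door have exact conditions. The Napkin has none, and its zeros can encode arbitrary systems of polynomial equations.

## A. Properties of Types

Fix a model with support $S$ and a clique c-component $\mathbf C$. Write $\rho$ for the tuple of types of the other c-components. A *run* of $\tau$ is the assignment produced, without intervention, by $(\tau,\rho)$ for some $\rho$ of positive probability. A *cell* is a pair $(V,\mathbf p)$, where $\mathbf p$ assigns values to $Pa(V)$. A type *reaches* the cell if one of its runs extends $\mathbf p$.

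Call $\tau$ *allowed* unless there are $V\in\mathbf C$ and an assignment $\mathbf r$ such that $P(\mathbf r_{\prec V})>0=P(\mathbf r_{\preceq V})$ and $\tau$ agrees with $\mathbf r$ on the members of $\mathbf C$ up to and including $V$. This depends only on $S$ and can be tested in polynomial time.

**Lemma A.1.** *A type is allowed if and only if all its runs lie in $S$. Hence types of positive probability are allowed, and mixing allowed types into the model preserves its support.* ■

*Proof.* Suppose $V,\mathbf r$ show that $\tau$ is not allowed. Some $(\tau',\rho)$ of positive probability produces $\mathbf r_{\prec V}$. Then $(\tau,\rho)$ produces $\mathbf r_{\preceq V}$, so this run is outside $S$.

Conversely, let $(\tau,\rho)$ produce a run $\mathbf r\notin S$, and let $V$ be first with $P(\mathbf r_{\preceq V})=0$. Some $(\tau',\rho')$ of positive probability produces $\mathbf r_{\prec V}$. If $V\notin\mathbf C$, then $(\tau',\rho)$ has positive probability and produces $\mathbf r_{\preceq V}$, which is impossible. So $V\in\mathbf C$, and $\tau$ is not allowed. □

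Call $\mathbf E\subseteq\mathbf C$ *closed* if it contains the predecessors of its members.

**Lemma A.2.** *Let $\mathbf E$ be closed, and let $In(\mathbf E)\subseteq\mathbf N\subseteq\mathbf V\setminus\mathbf C$ with $An(\mathbf N)\cap\mathbf C\subseteq\mathbf E$. A pair $(\tau,\rho)$ produces $\mathbf w_{\mathbf E\cup\mathbf N}$ if and only if $\tau$ agrees with $\mathbf w$ on $\mathbf E$ and $\rho$ produces $\mathbf w_{\mathbf N}$ under $do(\mathbf w_{\mathbf C})$. In particular,*

$$P(\mathbf w_{\mathbf E\cup\mathbf N})=Q[\mathbf E](\mathbf w)\,P_{\mathbf w_{\mathbf C}}(\mathbf w_{\mathbf N}).$$ ■

*Proof.* The ancestral set $An(\mathbf E\cup\mathbf N)$ meets $\mathbf C$ in $\mathbf E$, and $Pa(\mathbf E)\subseteq\mathbf E\cup\mathbf N$. Under either hypothesis, one assignment to this ancestral set solves both the original and the intervened equations. Solutions are unique. □

**Lemma A.3.** *Assume (A2), and let $\pi=P_{\mathbf w_{\mathbf C}}$ and $\mathbf E\subseteq\mathbf C$. If $\pi(\mathbf w_{In(V)})>0$ for all $V\in\mathbf E$, then $\pi(\mathbf w_{In(\mathbf E)})>0$.* ■

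*Proof.* Write $\mathbf A\bowtie\mathbf B$ if $\mathbf A\cap\mathbf B$ d-separates $\mathbf A\setminus\mathbf B$ from $\mathbf B\setminus\mathbf A$ in $\mathcal G\setminus\mathbf C$. We use the geometry of lattice independence models (Andersson & Perlman, 1993).

Replace each bidirected edge by a latent parent. There is a nondegenerate centered Gaussian distribution whose conditional independences are exactly the d-separations (Spirtes et al., 1993). Let $\Pi_{\mathbf A}$ be the orthogonal projection onto the span of the Gaussian variables in $\mathbf A$. Then $\mathbf A\bowtie\mathbf B$ is equivalent to $\Pi_{\mathbf A}\Pi_{\mathbf B}=\Pi_{\mathbf A\cap\mathbf B}$. By linear independence of the variables, this holds exactly when the two projections commute.

For commuting projections, $\Pi_{\mathbf A\cup\mathbf B}=\Pi_{\mathbf A}+\Pi_{\mathbf B}-\Pi_{\mathbf A}\Pi_{\mathbf B}$. Thus (A2) gives $In(\mathbf E')\bowtie In(V)$ for all $\mathbf E'\subseteq\mathbf C$ and $V\in\mathbf C$.

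Since d-separation implies independence without positivity (Lauritzen et al., 1990), $\mathbf A\bowtie\mathbf B$ yields

$$\pi(\mathbf w_{\mathbf A\cup\mathbf B})\,\pi(\mathbf w_{\mathbf A\cap\mathbf B})=\pi(\mathbf w_{\mathbf A})\,\pi(\mathbf w_{\mathbf B}).$$

The claim follows by adding the members of $\mathbf E$ one at a time. □

Under (A1), $E(\mathbf w)$ is closed. We also have the following fact.

(∗) *If $\mathbf w'$ equals $\mathbf w$ outside $\mathbf C$ and on $E(\mathbf w)$, then $E(\mathbf w')=E(\mathbf w)$.*

Indeed, each member of $E(\mathbf w)$ and each ancestrally minimal non-member has all its predecessors in $E(\mathbf w)$, so it keeps its status. Closedness excludes the other non-members.

For a type $\tau$, let $\tau[\mathbf v]$ be the assignment that equals $\mathbf v$ outside $\mathbf C$ and solves the equations of $\tau$ on $\mathbf C$.

**Lemma A.4.** *Let $\mathbf C$ be aligned.*

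1. *If $\tau$ has positive probability, then $\tau[\mathbf v]$ is a $\mathbf v$-profile.*
2. *Such a $\tau$ has a run extending $\mathbf v_{In(V)}$ if and only if $V\in E(\tau[\mathbf v])$. Every such run equals $\tau[\mathbf v]$ on $Pre(V)\cup\{V\}$. Hence $\tau$ reaches $(V,\mathbf v_{Pa(V)})$ if and only if $V\in T(\tau[\mathbf v])$.*
3. *For a $\mathbf v$-profile $\mathbf w$, the event that $\tau[\mathbf v]$ equals $\mathbf w$ on $E(\mathbf w)$ has positive probability, determined by $P$. On this event, $\tau[\mathbf v]$ and $\mathbf w$ have the same sets $E$ and $T$.* ■

*Proof.* (1) Put $\mathbf w=\tau[\mathbf v]$ and $\mathbf E=E(\mathbf w)$. By (A1), Lem. A.2 applies to $(Pre(V),In(V))$. It gives $P_{\mathbf w_{\mathbf C}}(\mathbf w_{In(V)})>0$ for $V\in\mathbf E$. Lem. A.3 gives the same for $In(\mathbf E)$. Since $\tau$ agrees with $\mathbf w$, we have $Q[\mathbf E](\mathbf w)>0$. Now apply Lem. A.2 to $(\mathbf E,In(\mathbf E))$.

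(2) By (A1), a run extending $\mathbf v_{In(V)}$ gives every member of $Pre(V)\cup\{V\}$ its inputs from $\mathbf v$. By induction it equals $\mathbf w$ on that set, so $V\in\mathbf E$. Conversely, if $V\in\mathbf E$, then $P_{\mathbf w_{\mathbf C}}(\mathbf w_{In(V)})>0$, and Lem. A.2 supplies the run.

(3) As $E(\mathbf w)$ is closed, the event says that $\tau$ agrees with $\mathbf w$ on $E(\mathbf w)$. Its probability $Q[E(\mathbf w)](\mathbf w)$ is positive by Lem. A.2. It is given by (2), with $\mathbf H=An(E(\mathbf w))$, at a point of $S$ extending $\mathbf w_{E(\mathbf w)\cup In(E(\mathbf w))}$. The last claim follows from (∗). □

## B. Omitted Proofs

### B.1. Theorem 3.1 and Corollary 3.1

*Proof of Thm. 3.1.* Take any model inducing $P$, and suppose (4) fails at $\mathbf w$. By Lem. A.4, some type $\tau$ of positive probability agrees with $\mathbf v$ on $\mathbf D\cap T(\mathbf w)$ and reaches none of the cells $(V,\mathbf v_{Pa(V)})$ with $V\in\mathbf D\setminus T(\mathbf w)$. There is at least one such cell.

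Form one model by giving each of these cells of $\tau$ the value $\mathbf v_V$, and another by giving each a different value. No run changes, so both models induce $P$. Their values of $Q[\mathbf D](\mathbf v)$ differ by the probability of $\tau$.

Now suppose (4) holds. Let $\tau$ have positive probability and agree with $\mathbf v$ on $\mathbf D$. The profile $\mathbf w=\tau[\mathbf v]$ fits $\mathbf D$, so $\mathbf D\subseteq T(\mathbf w)$. Hence $\mathbf w=\mathbf v$ on $\mathbf D\cup Pa(\mathbf D)$. Also $\mathbf A\subseteq E(\mathbf w)$, so $P(\mathbf w_{\mathbf A\cup In(\mathbf A)})>0$.

Thus $\tau$ is counted in (5). It is counted once, because $\tau$ and $\mathbf v$ determine $\mathbf w_{\mathbf A}$. Conversely, every type counted in (5) agrees with $\mathbf v$ on $\mathbf D$. □

*Proof of Cor. 3.1.* If $\mathbf w$ fits $\mathbf C$, induction along $\prec$ shows that $T(\mathbf w)=E(\mathbf w)$ and that $\mathbf w=\mathbf v$ on this set. By (∗), $E(\mathbf v)=E(\mathbf w)$, so $\mathbf v$ is itself a profile. Whenever $\mathbf v$ is a profile, it fits $\mathbf C$. Hence (4) says that either $\mathbf v$ is not a profile or $E(\mathbf v)=\mathbf C$. □

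### B.2. Theorem 5.1

*Proof.* Fix $S$. By Lem. A.1, any choice of type distributions charging exactly the allowed types has support $S$. Define runs using such a model. By Lem. A.4(2), a type reaches the same cells in every model with support $S$ that charges it.

A *twin* of an allowed type is a type that coincides with it on the cells it reaches. Twins have the same runs, so they are allowed, and being twins is an equivalence relation. Let $o$ be the indicator that a tuple of allowed types produces $\mathbf y$ under $do(\mathbf x)$.

*Step 1: $S$ is sufficient if and only if $o$ is invariant under replacing types by twins.*

If invariance fails, it fails for a single replacement, say $o(\tau,\rho)\ne o(\tau',\rho)$. Charge all allowed types, and put probability greater than $1/2$ on $\rho$. Moving a little mass from $\tau$ to $\tau'$ preserves $P$ and changes the effect.

If invariance holds, take any model with support $S$ and give all unreached cells fixed default values. This preserves $P$ and the effect. By Lem. A.4(2), the responses $\tau_V(\mathbf v_{Pa(V)})$ are now determined by $E(\tau[\mathbf v])$ and the values of $\tau[\mathbf v]$ on that set. By Lem. A.4(1) and (3), $P$ determines their joint distribution. So it determines every factor in (3).

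*Step 2: reduction to profiles.*

Unreached cells can be filled freely. Hence invariance fails exactly when there are $\mathbf v,\mathbf v'$ as in item 1 such that each $\mathbf C$ has an allowed $\tau$ for which both $\tau[\mathbf v]$ and $\tau[\mathbf v']$ fit $\mathbf C\setminus\mathbf X$.

Let $\mathbf L=\{V\in\mathbf C:\mathbf v_{In(V)}=\mathbf v'_{In(V)}\}$, which is closed by (A1). The profiles $\tau[\mathbf v]$ and $\tau[\mathbf v']$ coincide on $\mathbf L$, so they satisfy item 2.

*Step 3: any two profiles as in item 2 come from one allowed type.*

Fitting depends only on the set $E$ and the values on it. It thus suffices to find an allowed $\tau$ that agrees with $\mathbf w$ on $E(\mathbf w)$ and with $\mathbf w'$ on $E(\mathbf w')$. Lem. A.4(3) gives allowed types $\sigma$ and $\sigma'$ with the first and the second property respectively. Note that $E(\mathbf w)\cap\mathbf L=E(\mathbf w')\cap\mathbf L$.

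If $\mathbf L=\mathbf C$, take $\tau=\sigma$. Otherwise, let $\mathbf N$ be the smallest input set on which $\mathbf v$ and $\mathbf v'$ differ. Members of $\mathbf L$ have all their inputs in $\mathbf N$, and all other members have $\mathbf N$ among their inputs. Let $\tau$ follow $\sigma$ on the cells $(V,\mathbf p)$ with $V\notin\mathbf L$ and $\mathbf p_{\mathbf N}=\mathbf v_{\mathbf N}$, and follow $\sigma'$ elsewhere. It has both agreement properties.

Let $\mathbf r$ be the run of $(\tau,\rho)$. If $\mathbf r_{\mathbf N}\ne\mathbf v_{\mathbf N}$, it is the run of $(\sigma',\rho)$. Otherwise, it still equals that run on $An(\mathbf L)$, and it extends $\mathbf v'_{In(\mathbf L)}$. Lem. A.4(2) then gives $\mathbf L\subseteq E(\mathbf w')$ and $\mathbf r_{\mathbf L}=\mathbf w'_{\mathbf L}=\mathbf w_{\mathbf L}$. Hence $\sigma$ agrees with $\mathbf r$ on $\mathbf L$, and $\mathbf r$ is the run of $(\sigma,\rho)$. In both cases $\mathbf r\in S$, so $\tau$ is allowed. □

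### B.3. Encoding Boolean formulas

**Lemma B.1.** *For a non-aligned clique, let $\theta=Q[\mathbf C]$ and $\theta'=Q[\mathbf D]$ for a suitable $\mathbf D$ with $|\mathbf D|\le2$. For the Napkin, let $\theta=\theta'=P_x(y)$. The following can be constructed in polynomial time, together with values for the query.*

- *(a) From a 3-CNF $\psi$: the support of a model, which is sufficient for $\theta$ if and only if $\psi$ is unsatisfiable.*
- *(b) From a 3-CNF $\varphi$ and one of its variables $h$: a probability table $P$. If $\varphi$ is satisfiable and forces $h=\eta$, then $P$ comes from a model and has support sufficient for $\theta'$. Moreover, $\theta'=a+b\eta$, where $a$ and $b\ge1/7$ are constants.* ■

*Proof.* We first build two auxiliary tables and then treat three cases.

**Auxiliary tables.** A *table* gives, for each question $z$, a distribution $q(x,y\mid z)$ over bit names $x$ and values $y\in\{0,1\}$. A *realization* consists of random bits $(s_x)$ and random pointers $(J_z)$ with

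$$\Pr(J_z=x,\ s_x=y)=q(x,y\mid z).$$

Almost surely, the bits satisfy each clause $\bigvee_{q(x,y\mid z)>0}(s_x=y)$. The target is $\Pr(s_h=1)$.

For (a), use the variables of $\psi$, a new bit $h$, and one question per clause. Set $s_h=0$ and draw the other bits uniformly. Point uniformly at $h$ or at the variable of a true literal of the clause.

If $\psi$ is unsatisfiable, the zeros of this table force $s_h=0$. If it is satisfiable, mix in a unit that carries a satisfying assignment and points only at true literals. This preserves the zeros. Changing that unit's bit $s_h$ changes the target but not the table.

For (b), repeat literals so that every clause has exactly three. Add bits $g,d$ and take seven equally likely units. The *witness* carries a satisfying assignment and has $s_g=1$, $s_d=0$. The six *decoys* are indexed by $(c,i)\in\{0,1\}\times\{1,2,3\}$. Decoy $(c,i)$ has $s_g=0$ and all other bits equal to $c$. The questions are as follows.

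1. For each clause $\bigvee_i(s_{x_i}=c_i)$, the witness points at the variable of a true literal $i_0$. For $i\ne i_0$, decoy $(c_i,i)$ points at $x_i$. The other four decoys point at $g$. The table puts $1/7$ on each literal and $4/7$ on $(g,0)$, whatever the satisfying assignment is.
2. For each $c\in\{0,1\}$, the witness points at $g$, the decoys with value $c$ point at $h$, and the others point at $d$.
3. The witness points at $d$ and the decoys point at $g$.
4. In two last questions, all units point at $g$ and at $d$ respectively.

The table can be written down from $\varphi$ alone. Consider a realization of any table with the same zeros. If $s_g=1$, item 1 forces $\varphi$, so $s_h=\eta$, and item 3 forces $s_d=0$. If $s_g=0$, item 2 forces $s_h=s_d$. Therefore

$$\Pr(s_h=1)=\Pr(s_d=1)+\eta\Pr(s_g=1).$$

Item 4 reveals both probabilities on the right. For our table, the value is $(3+\eta)/7$.

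**Case 1: (A1) fails.** Take $V'\in Pre(V)$ and $Z\in In(V')\setminus In(V)$. Along a directed path from $V'$ to $V$, there are consecutive members $X,Y$ of $\mathbf C$ with

$$Z\to X\to M_1\to\dots\to M_k\to Y,\qquad k\ge0,\quad M_i\notin\mathbf C,\quad Z\notin Pa(Y).$$

Given a realization, let $Z$ be a uniform question and $X=J_Z$. Let the $M_i$ copy $X$, and let $Y$ be the bit named by its parent on the path. Every other variable has the constant function $0$. Give $Z$ an additional value $z^*$ of probability zero, to which $X$ responds with $h$. The resulting $P$ depends only on the table.

Let $\mathbf v$ assign $Z=z^*$, $X=M_i=h$, $Y=1$, and $0$ elsewhere. Put $\mathbf D=\{Y\}$. In this model, $\theta=\theta'=\Pr(s_h=1)$.

Now take any model with the same support. All parents of $Z$ are constant and $Z\notin\mathbf C$, so $Z$ is independent of $\tau$. Let $J_z$ be the response of $X$ to $z$, and let $s_x$ be the response of $Y$ to $X=M_i=x$, with other parents at $0$. These realize $P(x,y\mid z)$, and $0\le\theta\le\theta'=\Pr(s_h=1)$. Claims (a) and (b) follow from the properties of the tables.

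**Case 2: the Napkin.** Let the confounder of $W,X$ be a uniform question $Z$, and let the confounder of $W,Y$ be the realization. Put $W=(Z,J_Z)$, and choose $R$ uniformly from $\{\bot,J_Z\}$. Let $X=Z$ if $R=\bot$, and $X=R$ otherwise. Let $Y=s_X$ if $X$ is a bit name, and $Y=0$ otherwise. Again $P$ depends only on the table. The query is $P_{X=h}(Y{=}1)$.

In any model with this support, write $W=(Z,J)$ and $s_x=\tau_Y(x)$. Given $W$, the variable $R$ is independent of $(\tau_X,\tau_Y)$. Hence $\tau_X(\bot)=Z$ and $\tau_X(J)=J$ almost surely. Since $\tau_X$ and $\tau_Y$ are independent, $Z$ is independent of $s$.

Draw each pointer $J_z$ from the law of $J$ given $s$ and $Z=z$. This realizes the table $P(j\mid z)\,P(y\mid W{=}(z,j),R{=}j)$, which has the original zeros. The query equals $\Pr(s_h=1)$, so (a) and (b) follow.

**Case 3: (A1) holds and (A2) fails for $V,V'$.** Their input sets are incomparable, so by (A1) neither variable is an ancestor of the other. Put $\mathbf K=In(V)\cap In(V')$ and $\mathbf D=\{V,V'\}$.

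By the walk form of d-connection, $\mathcal G\setminus\mathbf C$ has a walk from some $A\in In(V)\setminus\mathbf K$ to some $A'\in In(V')\setminus\mathbf K$ whose colliders lie in $\mathbf K$ and whose non-colliders do not. Take a shortest such walk. Its interior non-colliders then lie outside $In(V)\cup In(V')$.

The standard reduction to 3-coloring (Garey et al., 1976) turns a CNF into a graph with a vertex $\top$ and a vertex for each literal. Declare a literal true when it has the color of $\top$. The assignments obtained from proper colorings are exactly the satisfying ones. Apply this to $\varphi$ for (b). For (a), apply it to $\psi$ with a new literal $\neg h$ added to every clause. Let $\Gamma$ be the set of ordered pairs of equal or adjacent vertices.

We transmit a pair from $\Gamma$ along the walk. Each occurrence of a variable has its own coordinate, and all draws are uniform and independent.

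- Each bidirected step draws a pair and sends it to both ends.
- An interior non-collider stores the pair it receives, or draws one if it receives none. It sends that pair along its outgoing steps.
- A collider stores only whether the two pairs it receives are equal.
- $A$ stores the first entry of the pair it receives. If its step points away from it, $A$ draws a vertex, and the receiver completes that vertex to a pair in $\Gamma$. The variable $A'$ does the same with the second entry.

All remaining variables except $V,V'$ have the constant function $0$. Let $\mathbf k$ be the value of $\mathbf K$ at which all comparisons succeed. Given $\mathbf k$, the support of $(A,A')$ is exactly $\Gamma$.

Fix a proper coloring, and let the confounder of $V,V'$ permute its colors uniformly. If $\mathbf K=\mathbf k$, then $V,V'$ output the colors of $A,A'$. Otherwise they output $0$. Given $\mathbf k$ and the other variables, $(V,V')$ is a uniform equal pair when $A=A'$, and a uniform unequal pair otherwise. So $P$ does not depend on the coloring. It is computable in polynomial time because the walk has fixed length.

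Let $\mathbf v$ assign $A=h$, $A'=\top$, $\mathbf K=\mathbf k$, and $0$ to $V$, $V'$ and the constant variables. Its other values are arbitrary. Then $\theta=\theta'$ equals $1/3$ if the coloring makes $h$ true, and $0$ otherwise. In (a), both kinds of coloring exist when $\psi$ is satisfiable, so the support is then insufficient.

Now take any model with this support. The members of $\mathbf C\setminus\mathbf D$ are constant, and no input of $V$ or $V'$ descends from $\mathbf D$. Hence $(A,A',\mathbf K)$ is almost surely a function of $\rho$, and so is independent of $\tau$.

Consider the responses of $V$ and $V'$ to a vertex, with $\mathbf K=\mathbf k$ and constant parents at $0$. For a type of positive probability, the equal pairs in $\Gamma$ force these two maps to coincide. The adjacent pairs force the common map to be a proper coloring. If the formula forces $h=\eta$, it follows that

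$$0\le\theta\le\theta'=\eta\,P(V{=}0\mid A'{=}\top,\mathbf k).$$

This proves (b). It also completes (a), since an unsatisfiable $\psi$ forces $h=0$. □

### B.4. Theorem 4.1, and parts 1 and 3 of Theorem 5.2

*Proof of non-existence.* For $\omega\in\{0,1\}^n$, let $\psi_\omega$ consist of $t_0=0$, $t_n=1$, and the clauses

$$(t_{i-1}=c)\Rightarrow(t_i=c\oplus\omega_i),\qquad 1\le i\le n,\quad c\in\{0,1\}.$$

It is satisfiable exactly when $\omega$ has odd weight. Only the signs of its literals depend on $\omega$.

Apply Lem. B.1(a). The domains can be taken to depend only on $n$, by letting coordinates that store pairs range over all pairs. In Cases 1 and 2, each entry of the support depends on at most one clause. In Case 3, changing the sign of a literal moves one edge, so membership of a pair in $\Gamma$ depends on at most one bit of $\omega$. Each entry of the support is then a polynomial-size disjunction, over the outcomes of the draws, of conjunctions of such memberships.

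In all cases, the support is computed from $\omega$ by circuits of constant depth and polynomial size. A fixed first-order sentence is also evaluated by such circuits. A weakest condition would therefore give constant-depth, polynomial-size circuits for parity, which do not exist (Furst et al., 1984). □

*Proof of hardness of evaluation.* We use the self-reduction for promise problems of Even et al. (1984). Suppose the algorithm exists, and stop it at its time bound on every input. Given a 3-CNF, process its variables $h$ in turn. Run the algorithm on the table of Lem. B.1(b), choose the $\eta$ for which $a+b\eta$ is nearest to the output, and add the clause $h=\eta$. If there is no output, choose $\eta=0$.

A satisfiable formula stays satisfiable. If it forces $h$, the choice is correct because $2/15<1/7$. If it does not, either choice is safe. Checking the final assignment decides satisfiability in polynomial time. □

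*Proof of Thm. 4.1(2).* Hardness is Lem. B.1(a). For membership, let $t(\tau)$ indicate agreement with $\mathbf v$ on $\mathbf C$. For $\mathbf s\in S$, let $a_{\mathbf s}(\tau)$ indicate agreement with $\mathbf s$ on $\mathbf C$. By (2), $P$ determines $\mathbb E[a_{\mathbf s}]=Q[\mathbf C](\mathbf s)$. So $S$ is sufficient if, on allowed types, $t$ is a linear combination of $1$ and the $a_{\mathbf s}$.

Otherwise, some signed measure on allowed types annihilates $1$ and every $a_{\mathbf s}$, but not $t$. Add a small multiple of it to a distribution charging all allowed types. By Lem. A.1 and (3), this preserves $P$, which has support $S$, and it changes the query.

Such a measure exists on at most $|S|+2$ types, since there are that many linear requirements. These types certify insufficiency. One checks that they are allowed and performs Gaussian elimination. □

### B.5. Part 2 of Theorem 5.2

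*Proof.* **Membership.** A Napkin model is specified by the laws of the independent functions $\tau_X$ and $\tau_Y$, a kernel for $W$ given both, and a kernel for $R$ given $W$. With the rest fixed, the pair $(P,P_x(y))$ is linear in either law. Applying Carathéodory's theorem to each law in turn leaves polynomially many atoms, as in Rosset et al. (2018). Encode their function tables by variables with values in $\{0,1\}$. Insufficiency is then an existential sentence over the reals of polynomial size.

**A bilinear problem.** Let $O_1,\dots,O_m$ be disjoint sets of cells in a grid $I\times J$, and let $j^*\in J$. Consider the question whether there are $\alpha\in\mathbb R_{>0}^I$ and $\delta\in\mathbb R^J$ with

$$\delta_{j^*}\ne0,\qquad\sum_{(i,j)\in O_l}\alpha_i\delta_j=0\quad(1\le l\le m).\tag{6}$$

We claim that it is $\exists\mathbb R$-hard. Solvability of systems of equations $x_a=1$, $x_a+x_b=x_c$ and $x_ax_b=x_c$ is $\exists\mathbb R$-hard. It remains so over the positive reals: write each variable as a difference, move negative terms across, and name the intermediate sums and products.

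Take a row for each variable and a row $0$, and read $x_a$ as $\alpha_a/\alpha_0$. Encode the first two kinds of equation by

$$(\alpha_a-\alpha_0)\delta_{j^*}=0,\qquad(\alpha_a+\alpha_b-\alpha_c)\delta_{j^*}=0.$$

Encode a product, using a new column $f$, by

$$\alpha_a\delta_{j^*}-\alpha_0\delta_f=0,\qquad\alpha_b\delta_f-\alpha_c\delta_{j^*}=0.$$

With a new row $e$ and a new column $j'$, the equation $\alpha_e\delta_j+\alpha_e\delta_{j'}=0$ forces $\delta_{j'}=-\delta_j$. Using this once or twice gives every term a private column of the required sign. The system now has the form (6).

Add a column that occurs in no equation, so that we may also require $\sum_j\delta_j=0$. Let $O_0$ consist of the remaining cells. The equation for $O_0$ then follows from the others.

**The support.** Add rows $i_0,\dots,i_m$ and a column $j_0$. Cover the enlarged grid by the rectangles

$$\{i\}\times\{j_0\}\ \text{ for every row }i,\qquad\{i,i_l\}\times\{j\}\ \text{ for }(i,j)\in O_l,\qquad\{i_l\}\times J,$$

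where $0\le l\le m$. Each rectangle of the last two kinds lies in one of the disjoint *classes* $O_l\cup(\{i_l\}\times J)$.

Call the factors of these rectangles *row sides* and *column sides*. A rectangle *decides* a side if its own corresponding factor is contained in that side or disjoint from it.

Let the confounder of $W,X$ be a row with law $\alpha$, and let the confounder of $W,Y$ be a column with law $\beta$, both of full support. Let $W$ be a rectangle containing this cell, each such rectangle having positive probability. Let $R$ be a uniform side decided by $W$.

- If $R$ is a row side, $X$ indicates whether the row belongs to it, and $Y=0$.
- If $R$ is a column side, $X=R$, and $Y$ indicates whether the column belongs to $X$.

Then $(W,R)$ determines $(X,Y)$, so the law of $W$ determines $P$. All these models have the same support $S$. The query is $P_{X=\{j^*\}}(Y{=}1)=\beta_{j^*}$.

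**If (6) is solvable, $S$ is insufficient.** Extend $\alpha$ positively to the new rows and normalize it. Let $\beta$ be uniform, and perturb it to $\beta+\varepsilon\delta$, with $\delta_{j_0}=0$. Rectangles of the first kind and all classes keep their mass.

For $(i,j)\in O_l$, let $t_{ij}$ be the probability that the cell $(i_l,j)$ chooses $\{i,i_l\}\times\{j\}$. That rectangle has mass $\beta_j(\alpha_i+\alpha_{i_l}t_{ij})$. For small $\varepsilon$, a small change of $t_{ij}$ keeps this mass fixed, with $\{i_l\}\times J$ receiving the remaining probability of the cell. The mass of $\{i_l\}\times J$ is then fixed too, because the mass of its class is. So $P$ is unchanged, while the effect changes.

**If $S$ is insufficient, (6) is solvable.** Take any model with support $S$. Say that $\tau_X$ *acts as* row $i$ if it answers every row side according to membership of $i$. Define acting as a column similarly for $\tau_Y$.

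Given $W$, every decided side has positive probability of being $R$, independently of $(\tau_X,\tau_Y)$. So almost surely both functions answer all decided sides as $W$ dictates. Rectangles with a singleton side show that every row and every column is acted with positive probability.

By independence, each possible $\tau_X$ occurs together with a $\tau_Y$ acting as $j_0$. The column side of $W$ then contains $j_0$. So $W$ is a single cell, and $\tau_X$ acts as a row. Likewise, each possible $\tau_Y$ occurs together with a $\tau_X$ acting as a row of $I$. The column side of $W$ is then a singleton, so $\tau_Y$ acts as a column.

The model therefore has an independent row and column, with laws $\alpha,\beta$ of full support, and their cell lies in $W$. The distribution $P$ determines each $\alpha_i\beta_{j_0}$, and hence $\alpha$ and $\beta_{j_0}$. It also determines the mass of each class. Two models with the same $P$ and different effects thus share $\alpha$, and the difference $\delta$ of their column laws solves (6). □
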